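# Spurious Local Solutions in Constrained Estimation of Single-stage Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained optimal treatment regime maximizes one mean outcome while keeping several others below given bounds. Such regimes can be estimated by local search over linear decision rules. We determine what else this search can find when treatment effects are linear in $q$ covariates. Every local solution is either optimal among all regimes, or is the worst regime with its secondary outcome values. Solutions of the second kind occur for some bounds exactly when the coefficient vectors of the treatment effects span $\mathbb R^q$. Our main result gives their maximum number for every $q$ and every number $r$ of bounds. It is $\binom r{q-1}$ for $r\le q$, and otherwise equals the number of ridges of the $q$-dimensional cyclic polytope with $r$ vertices. These solutions persist in large samples, and they account for anomalous variances in an earlier simulation study. Replacing one term of the penalty-barrier objective removes them.

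## 1 Introduction

A treatment regime maps patient information to a recommended treatment. When efficacy competes with toxicity or cost, it is natural to maximize mean efficacy subject to bounds on the other mean outcomes. Linn et al. studied this problem over two stages [11]. Luedtke and van der Laan [12] and Wang et al. [17] characterized the optimal rule under one resource or risk constraint. Fuentes-Vicente et al. estimated smooth policies under one adverse event constraint through a convex surrogate criterion [8]. Ruan allowed any number of constraints, and searched over linear rules with unit-norm coefficients by an interior-point method [16]. However, that problem is not convex, and the guarantees in [16] concern a neighborhood of a local solution. Fatkhullin et al. obtained global guarantees for constrained problems that become convex after a change of variables [6]. Their framework needs a convex image of the parameter space, whereas the natural image here is the boundary of a convex body.

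We ask which regimes other than the optimal one are local solutions, and how many there can be. To our knowledge neither question has been studied. We show that each such regime gives every patient the treatment with the lower net benefit, and we find the exact maximum number of them. We also give an estimator whose objective has a single stationary point.

The closest mathematical work concerns linear programs with one reverse convex constraint. Bansal and Jacobsen characterized local solutions of programs of this type [1], and Hillestad and Jacobsen showed that an optimum lies on an edge of the polytope [9]. Our upper bound adapts this edge property and combines it with McMullen's upper bound theorem [14]. When the bound is one, it resembles Martínez's result that a quadratic has at most one local non-global minimizer on a sphere [13].

The main difficulty is to attain the bound. The convex bodies generated by patient populations are the zonoids [3], a restricted class, and our construction needs one that touches every edge of a polyhedron with the largest possible number of edges. Chen and Padrol proved that duals of large cyclic polytopes admit no such ball in dimension four or more [4]. We construct a suitable zonoid in every dimension.

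## 2 Methodology

### 2.1 Define spurious local solutions

#### 2.1.1 Dataset and model

The data are $n$ independent copies of $(X,A,Y)$. The covariate vector $X\in\mathbb R^q$, $q\ge2$, may include an intercept. The treatment is $A\in\{-1,1\}$, and $Y\in\mathbb R^J$ holds the outcomes. Higher values of $Y_1$ and lower values of $Y_2,\dots,Y_J$ are preferred. As in [16], we assume consistency, no unmeasured confounders, positivity, and linear treatment effects:
$$\mathbb E(Y_j\mid X,A)=Q_{0j}(X)+A\,X^\top\beta_j .$$

A *regime* is a measurable function $d:\mathbb R^q\to[-1,1]$. It assigns treatment $1$ with probability $\{1+d(x)\}/2$. With $m_j=\mathbb EQ_{0j}(X)$, its values are
$$V_j(d)=m_j+\beta_j^\top\mathbb E\{Xd(X)\}.$$
We write $V_j(\theta)$ for the values of the linear rule $\pi_\theta(x)=\operatorname{sgn}(x^\top\theta)$. Two assumptions hold throughout.

- *B1. No ties:* $\mathbb E\|X\|<\infty$, and $\Pr(X^\top\theta=0)=0$ for all $\theta\neq0$.
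- *B2. Identifiability:* $\Pr\{\pi_\theta(X)\ne\pi_{\theta'}(X)\}>0$ for distinct unit vectors $\theta,\theta'$.

Both hold if the covariates other than the intercept have finite means and an everywhere positive joint density.

#### 2.1.2 The constrained problem

There are $r=J-1$ bounds. The problem of [16] is
$$\max_{\|\theta\|=1}V_1(\theta)\quad\text{subject to}\quad V_j(\theta)\le\nu_j,\qquad j=2,\dots,J. \tag{1}$$
A local solution $\theta$ is *spurious* if some regime $d$ satisfies the bounds and has $V_1(d)>V_1(\theta)$. In particular, every local solution of (1) that is not global is spurious. The *active set* of $\theta$ is $I=\{j\ge2:V_j(\theta)=\nu_j\}$.

### 2.2 Characterization of spurious local solutions

**Theorem 2.1 (A local solution is best or worst).** *Let $\theta$ be a spurious local solution with active set $I$. Then:*

1. *$\theta$ is a strict local solution, and $\theta$ and the $\beta_j$, $j\in I$, span $\mathbb R^q$. In particular $|I|\ge q-1$.*
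2. *There are $t>0$ and $\lambda_j\ge0$ such that*
$$\beta_1-\sum_{j\in I}\lambda_j\beta_j=-t\theta. \tag{2}$$
3. *If a regime $d$ has $V_j(d)=\nu_j$ for $j\in I$ and differs from $\pi_\theta$ with positive probability, then $V_1(d)>V_1(\theta)$.*

**Corollary 2.2.** *Fix the distribution of $X$, and let $\beta_1\ne0$. A spurious local solution exists for some choice of bounds if and only if $\beta_1,\dots,\beta_J$ span $\mathbb R^q$.*

See Appendix A for proofs.

At prices $\lambda_j$, the net benefit of treatment $1$ is proportional to $x^\top(\beta_1-\sum_j\lambda_j\beta_j)$. By the generalized Neyman–Pearson lemma [5], a feasible rule that follows its sign, with prices on active bounds only, is optimal. Equation (2) says that a spurious solution follows the opposite sign.

By the corollary, local search is safe when $J<q$. For any $J$, it becomes safe once an independent normal noise variable is appended to $X$.

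### 2.3 The number of spurious local solutions

Define $N(q,r)=\binom r{q-1}$ for $r\le q$. For $r\ge q+1$, define
$$N(q,r)=\frac q2\left\{\binom{r-\lceil q/2\rceil}{\lfloor q/2\rfloor}+\binom{r-\lfloor q/2\rfloor-1}{\lceil q/2\rceil-1}\right\}.$$

**Theorem 2.3 (Exact maximum number).** *Let $q\ge2$ and $r\ge1$.*

1. *Problem (1) has at most $N(q,r)$ spurious local solutions.*
2. *There is an instance of (1) with exactly $N(q,r)$ local solutions that are not global. Each has exactly $q-1$ active bounds. In this instance, $X$ consists of an intercept and $q-1$ covariates with a smooth positive density and finite moments of all orders.*

See Appendix B for proof.

Part 1 needs no general position assumption. The maximum is $0$ for $J<q$, is $1$ for $J=q$, and is $q$ for $J=q+1$. For $r\ge q$,
$$N(2,r)=r,\qquad N(3,r)=3r-6,\qquad N(4,r)=r(r-3).$$
For fixed $q$, it has order $r^{\lfloor q/2\rfloor}$.

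The extremal populations are mixtures with very unequal weights, but many spurious solutions also occur with standard normal covariates. For $q=2s$ and $r=s\ell$, $\ell\ge3$, there can then be $s\ell^s$ of them (Appendix B.3). This has the maximal order in $r$, and is exponential in $q$ already for $r=3q/2$.

### 2.4 Spurious minimizers of the penalty-barrier function

Let $k$ and $K$ be the standard normal density and distribution function. Given estimators $\widehat m_j$ and $\widehat\beta_j$, put
$$\widehat V_j(d)=\widehat m_j+\frac1n\sum_{i=1}^nX_i^\top\widehat\beta_j\,d(X_i),\qquad d_{\theta,h}(x)=2K(x^\top\theta/h)-1 .$$
The kernel estimator of [16] with bandwidth $h$ is $\widehat V_j(\theta)=\widehat V_j(d_{\theta,h})$. The corresponding penalty-barrier function is
$$\widehat\phi_\mu(\theta)=-\widehat V_1(\theta)-\mu\sum_{j=2}^J\ln\{\nu_j-\widehat V_j(\theta)\}+\frac{(\theta^\top\theta-1)^2}{2\mu}. \tag{3}$$
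It is set to $+\infty$ unless all estimated bounds hold strictly.

**Theorem 2.4.** *Assume*

1. *$\theta^\circ$ is a spurious local solution with exactly $q-1$ active bounds;*
2. *$\widehat m_j$ and $\widehat\beta_j$ are consistent, and $h\to0$.*

*Then for each $\rho>0$ there is $\mu_0>0$ such that, with probability tending to one, $\widehat\phi_\mu$ has a local minimizer within $\rho$ of $\theta^\circ$ for every $\mu\in(0,\mu_0]$.*

See Appendix C for proof. Thus all the solutions in Theorem 2.3(2) appear in the estimated problem.

### 2.5 Re-define the estimator without the norm constraint

Rescaling $\theta$ leaves $\pi_\theta$ unchanged, but it changes how much $d_{\theta,h}$ randomizes. We let the optimization choose this scale, by replacing the last term of (3):
$$\widetilde\phi_\mu(\theta)=-\widehat V_1(\theta)-\mu\sum_{j=2}^J\ln\{\nu_j-\widehat V_j(\theta)\}-\frac{2\mu}n\sum_{i=1}^nk(X_i^\top\theta/h). \tag{4}$$
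The new term is the regularizer associated with probit choice [2, 10]. It makes (4) convex in the treatment probabilities, a form of hidden convexity [6].

**Theorem 2.5.**

1. *Suppose $X_1,\dots,X_n$ span $\mathbb R^q$ and some regime satisfies the estimated bounds strictly. For all $\mu,h>0$, the function $\widetilde\phi_\mu$ has exactly one stationary point $\widetilde\theta$, which is its global minimizer. Every regime $d$ satisfying the estimated bounds has*
$$\widehat V_1(d)\le\widehat V_1(\widetilde\theta)+J\mu .$$
2. *Suppose some regime satisfies the true bounds strictly, $\widehat m_j$ and $\widehat\beta_j$ are consistent, and $\mu\to0$. Let $V^*$ be the constrained maximum over all regimes, and let $\widetilde d=d_{\widetilde\theta,h}$. Then*
$$V_1(\widetilde d)\ge V^*-o_p(1),\qquad V_j(\widetilde d)\le\nu_j+o_p(1),\quad j\ge2 .$$
*If the optimal regime is almost surely unique and equals $\pi_{\theta^*}$ with $\|\theta^*\|=1$, then $\widetilde\theta/\|\widetilde\theta\|\xrightarrow{p}\theta^*$.*

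See Appendix D for proof.

## 3 Simulation

We compare the theory with the Monte Carlo results reported in [16]. No new experiments were run.

### 3.1 Simulation design

That study has $q=J=2$, standard normal covariates, and 200 replications. The reported rules have no intercept, so each treats half the population and a constant treatment effect does not alter its value. Hence
$$V_j(\theta)=m_j+\sqrt{2/\pi}\,\beta_j^\top\theta .$$
Let $c\in(-1,1)$ be the cosine of the angle between $\beta_1$ and $\beta_2$, and let $s=(\nu_2-m_2)/(\sqrt{2/\pi}\,\|\beta_2\|)$. For $|s|<1$, two rules meet the bound exactly. Their primary values are
$$V_1^\pm=m_1+\sqrt{2/\pi}\,\|\beta_1\|\left\{cs\pm\sqrt{(1-c^2)(1-s^2)}\right\}.$$
The upper rule solves (1) when $s<c$. The lower rule satisfies (2) with a positive price, and is spurious, when $s>-c$.

### 3.2 Summary of simulation results

In Setting 8 of [16, Table 9], the standard deviation of the estimated value is about $0.2$ at both ends of the range of bounds, but reaches $2.38$ in between. Interpolating the rows $\nu_2=-2.41$, $-0.86$ and $4.20$ gives
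$$V_1\approx0.65-3.31\theta_1-2.71\theta_2,\qquad V_2\approx0.62-3.63\theta_1+0.95\theta_2 .$$

Suppose each replication ends at one of the two local solutions. The reported mean $\bar V$ then determines the spurious fraction, and predicts the standard deviation $\{(V_1^+-\bar V)(\bar V-V_1^-)\}^{1/2}$. Table 1 covers all rows whose reported standard deviation exceeds one.

| $\nu_2$ | $V_1^+$ | $V_1^-$ | Reported mean | Implied spurious fraction | Predicted std | Reported std |
|---|---|---|---|---|---|---|
| 0.70 | 4.16 | −2.76 | 3.98 | 0.03 | 1.11 | 1.22 |
| 1.09 | 4.40 | −2.47 | 4.20 | 0.03 | 1.15 | 1.20 |
| 1.47 | 4.59 | −2.15 | 4.33 | 0.04 | 1.30 | 1.33 |
| 1.86 | 4.75 | −1.78 | 4.25 | 0.08 | 1.73 | 1.75 |
| 2.25 | 4.86 | −1.37 | 3.77 | 0.17 | 2.37 | 2.38 |
| 2.64 | 4.92 | −0.91 | 4.47 | 0.08 | 1.56 | 1.52 |

Table 1: Reanalysis of Setting 8 of [16].

The reported standard deviations do not enter the predictions. The agreement indicates that, at $\nu_2=2.25$, about one replication in six returned the spurious regime. That regime is worse than a coin toss on both outcomes. This is an inference from rounded summaries, as we did not have the individual runs.

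## 4 Conclusion

Local search for a constrained linear regime can stop at a regime that reverses every patient's preferred treatment. We have determined when this is possible and the exact maximum number of such regimes. The modified objective (4) has a single stationary point at every sample size for which it is well posed. Our analysis uses two treatments and linear treatment effects. We have not determined the maximum for more treatments, or its exact value when the covariates are required to be normal.

## References

[1] P. P. Bansal and S. E. Jacobsen. Characterization of local solutions for a class of nonconvex programs. *J. Optim. Theory Appl.*, 15:549–564, 1975.

[2] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.

[3] E. D. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.*, 145:323–345, 1969.

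[4] H. Chen and A. Padrol. Scribability problems for polytopes. *European J. Combin.*, 64:1–26, 2017.

[5] G. B. Dantzig and A. Wald. On the fundamental lemma of Neyman and Pearson. *Ann. Math. Statist.*, 22:87–93, 1951.

[6] I. Fatkhullin, N. He, G. Lan and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.

[7] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

[8] L. Fuentes-Vicente, M. Even, G. Dormion, J. Josse and A. Chambaz. Policy learning under constraint: Maximizing a primary outcome while controlling an adverse event. arXiv:2601.22717, 2026.

[9] R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Appl. Math. Optim.*, 6:257–269, 1980.

[10] J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 70:2265–2294, 2002.

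[11] K. A. Linn, E. B. Laber and L. A. Stefanski. Estimation of dynamic treatment regimes for complex outcomes: Balancing benefits and risks. In *Adaptive Treatment Strategies in Practice*. SIAM, 2016.

[12] A. R. Luedtke and M. J. van der Laan. Optimal individualized treatments in resource-limited settings. *Int. J. Biostat.*, 12:283–303, 2016.

[13] J. M. Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.*, 4:159–176, 1994.

[14] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[15] W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, vol. 4. Elsevier, 1994.

[16] S. Ruan. Constrained estimation of single-stage optimal treatment regimes. Manuscript, North Carolina State University, 2017.

[17] Y. Wang, H. Fu and D. Zeng. Learning optimal personalized treatment rules in consideration of benefit and risk. *J. Amer. Statist. Assoc.*, 113:1–13, 2018.

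[18] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.

## A Proof of Theorem 2.1 and Corollary 2.2

Let $M(\theta)=\mathbb E\{X\pi_\theta(X)\}$, and define
$$Z=\{\mathbb E\,Xd(X):d\text{ a regime}\},\qquad P=\{z:\beta_j^\top z\le\nu_j-m_j,\ j\ge2\}.$$
The first lemma collects standard facts about the zonoid $Z$.

**Lemma A.1.** *The set $Z$ is compact and convex, and $0\in\operatorname{int}Z$. The point $M(\theta)$ is the unique maximizer of $\theta^\top z$ on $Z$, and $M$ is a homeomorphism from the unit sphere onto $\partial Z$. For $z=M(\theta)$ and $v\neq0$:*

- *if $\theta^\top v\ge0$, then $z+sv\notin Z$ for all $s>0$;*
- *if $\theta^\top v<0$, then $z+sv\in\operatorname{int}Z$ for all small $s>0$.*

*Proof.* The regimes form a convex, weak-* compact subset of $L^\infty$, so $Z$ is convex and compact. We have
$$\theta^\top\{M(\theta)-\mathbb E\,Xd(X)\}=\mathbb E\{|X^\top\theta|-X^\top\theta\,d(X)\}\ge0. \tag{5}$$
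By B1, equality holds only if $d=\pi_\theta$ almost surely. This gives the unique maximizer and the first bullet. The support function $\mathbb E|X^\top\theta|$ is positive, so $0\in\operatorname{int}Z$.

The map $M$ is continuous by dominated convergence, and injective by B2 and the equality case of (5). It is onto $\partial Z$ because every boundary point has a supporting hyperplane. Compactness makes it a homeomorphism.

If the ray $\{z+sv:s>0\}$ misses $\operatorname{int}Z$, separation gives a unit outer normal $\theta'$ at $z$ with $\theta'^\top v\ge0$. Injectivity forces $\theta'=\theta$. So when $\theta^\top v<0$ the ray meets $\operatorname{int}Z$, and convexity gives the second bullet. ∎

Thus (1) maximizes $\beta_1^\top z$ over $P\cap\partial Z$, while optimization over all regimes uses $P\cap Z$.

**Lemma A.2.** *Let $\theta$ be feasible with active set $I$, and let $T=\{v:\beta_j^\top v\le0,\ j\in I\}$. Then $\theta$ is a spurious local solution if and only if*

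(i) *$\beta_1^\top w>0$ for some $w\in T$, and*

(ii) *$\beta_1^\top v<0$ for every nonzero $v\in T$ with $\theta^\top v\ge0$.*

*In that case it is a strict local solution.*

*Proof.* Put $z=M(\theta)$. Suppose $\theta$ is spurious, and take $y\in P\cap Z$ with $\beta_1^\top y>\beta_1^\top z$. Then $w=y-z$ satisfies (i), and $\theta^\top w<0$.

Suppose (ii) fails at $v$. For small $s>0$, we have $z+sw\in P\cap\operatorname{int}Z$ and $z+sv\in P\setminus Z$. The segment between these points meets $\partial Z$ at $z+s\{\alpha w+(1-\alpha)v\}$ for some $0<\alpha<1$. This point lies in $P$, has a larger objective than $z$, and tends to $z$ as $s\to0$. This contradicts local optimality.

Conversely, assume (i) and (ii). Suppose feasible $\theta_n\ne\theta$ converge to $\theta$ with $V_1(\theta_n)\ge V_1(\theta)$. Let $v$ be a limit point of the normalized vectors $M(\theta_n)-z$. Then $v\in T$ and $\beta_1^\top v\ge0$. Since $\theta_n^\top\{M(\theta_n)-z\}\ge0$, also $\theta^\top v\ge0$, contradicting (ii). Hence $\theta$ is a strict local solution. Finally, (ii) forces $\theta^\top w<0$, so $z+sw\in P\cap Z$ improves on $z$ for small $s>0$. ∎

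*Proof of Theorem 2.1.* If $v\neq0$ were orthogonal to $\theta$ and all active $\beta_j$, then (ii) would apply to both $v$ and $-v$, which is impossible. With Lemma A.2, this proves part 1.

Farkas' lemma and (ii) give (2) with $t\ge0$, and (i) excludes $t=0$. For $d$ as in part 3, equation (2) gives
$$V_1(d)-V_1(\theta)=t\,\theta^\top\{M(\theta)-\mathbb E\,Xd(X)\},$$
which is positive by (5). ∎

**Lemma A.3.** *Let $\theta$ be feasible with active set $I$. Suppose $\beta_1$ and the $\beta_j$, $j\in I$, form a basis, and $\theta=\sum_{j\in I}\omega_j\beta_j-\tau\beta_1$ with $\tau>0$ and all $\omega_j>0$. Then $\theta$ is a spurious local solution.*

*Proof.* Linear independence gives (i). For $v\in T$ with $\theta^\top v\ge0$,
$$\tau\beta_1^\top v=\sum_{j\in I}\omega_j\beta_j^\top v-\theta^\top v\le0 .$$
Equality makes $v$ orthogonal to a basis, so (ii) holds. ∎

*Proof of Corollary 2.2.* Necessity follows from parts 1 and 2 of Theorem 2.1. For sufficiency, extend $\beta_1$ to a basis by vectors $\beta_j$, $j\in I$. Let $\theta$ be the unit vector in the direction of $\sum_{j\in I}\beta_j-\beta_1$. Set $\nu_j=V_j(\theta)$ for $j\in I$, take the other bounds large, and apply Lemma A.3. ∎

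## B Proof of Theorem 2.3

Renumber the constraints so that $P=\{z:a_j^\top z\le b_j,\ 1\le j\le r\}$, where $a_j=\beta_{j+1}$. We use two standard facts for $r\ge q+1$ [14; 18, Chapters 0 and 8].

- *Cyclic polytopes.* For $t_1<\dots<t_r$, the convex hull of the points $(t_j,t_j^2,\dots,t_j^q)$ is simplicial. The index sets of its faces do not depend on the $t_j$. It has $N(q,r)$ ridges, that is, faces with $q-1$ vertices.
- *Upper bound theorem, dual form.* A $q$-polytope with at most $r$ facets has at most $N(q,r)$ edges.

### B.1 Upper bound

An *edge* of $P$ is a one-dimensional face, bounded or not. Let $\theta$ be spurious and $z=M(\theta)$. We claim that $z$ is the unique minimizer of $\beta_1^\top y$ over $F\cap Z$ for some edge $F$.

By Theorem 2.1(1), the smallest face of $P$ containing $z$ has dimension at most one. If it is an edge, choose its direction $v$ so that $\theta^\top v\ge0$. Then $\beta_1^\top v<0$ by (ii), and $z+sv\notin Z$ for $s>0$, which gives the claim. If $z$ is a vertex, the edge directions at $z$ generate $T$. By (i), the objective increases strictly along one of these edges, and the claim follows again.

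Distinct spurious solutions therefore give distinct edges. It remains to bound the number of edges of $P$, which may be degenerate or unbounded.

Call a set $S$ of $q-1$ indices *regular* if the $a_j$, $j\in S$, are independent and some point of the polyhedron has active set exactly $S$. Choose $\delta\in(0,\infty)^r$ so that any solvable subsystem of the equations $a_j^\top v=\delta_j$ has independent rows. This excludes only finitely many proper subspaces.

Let $F$ be an edge, with a relative interior point $y_F$ whose active set is $I_F$. The vectors $a_j$, $j\in I_F$, have rank $q-1$. Take $v$ in a minimal face of the nonempty polyhedron $\{v:a_j^\top v\le\delta_j,\ j\in I_F\}$. Its active set $S_F$ has rank $q-1$, and so consists of $q-1$ independent constraints. For small $\varepsilon>0$, the point $y_F+\varepsilon v$ shows that $S_F$ is regular for the bounds $b+\varepsilon\delta$. Moreover, $S_F$ determines
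$$F=P\cap\{z:a_j^\top z=b_j,\ j\in S_F\}.$$
So it suffices to bound the number of regular sets of an arbitrary system of $r$ inequalities.

There are at most $\binom r{q-1}$ of them, which settles $r\le q$. Let $r\ge q+1$, and suppose a regular set exists. Regularity survives small perturbations of the system, so we may assume that the vectors $(a_j,-b_j)$ span $\mathbb R^{q+1}$. The cone
$$\{(z,s)\in\mathbb R^{q+1}:a_j^\top z\le b_js,\ 1\le j\le r\}$$
is then pointed. It has interior points, because the independent constraints of a regular set can all be made slack. Hence it is the cone over a $q$-polytope with at most $r$ facets. Distinct regular sets give distinct two-dimensional faces of the cone, and so distinct edges of that polytope. The upper bound theorem completes the proof. ∎

### B.2 Construction

There is nothing to prove if $r<q-1$, so let $r\ge q-1$. We first choose the constraint directions. We then build a population whose zonoid touches $N(q,r)$ edges, and finally move these edges slightly into the zonoid.

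**Lemma B.1.** *There are vectors $a_1,\dots,a_{r+1}\in\mathbb R^q$, any $q$ of them independent, with $a_{r+1}=(1,0,\dots,0)^\top$, and a family $\mathcal E$ of $N(q,r)$ subsets of $\{1,\dots,r\}$ of size $q-1$, with the following property. For each $e\in\mathcal E$, with $i=\max e$, some vector $u_e$ satisfies*
$$a_i^\top u_e=1,\qquad a_j^\top u_e=0\ \ (j\in e\setminus\{i\}),\qquad a_j^\top u_e<0\ \ (j<i,\ j\notin e), \tag{6}$$
*and $a_l^\top u_e\ne0$ for $i<l\le r+1$.*

*Proof.* We first arrange (6). If $r\le q$, take independent $a_1,\dots,a_r$ and let $\mathcal E$ contain all subsets of size $q-1$.

If $r\ge q+1$, let $\mathcal E$ consist of the index sets of the ridges of the cyclic polytope. Put
$$a_j=(1,j,\dots,j^{q-1})^\top\ \ (j<r),\qquad a_r=-\sum_{j<r}\gamma_ja_j .$$
Generic $\gamma_j>0$ make any $q$ of these vectors independent.

Given $e$ with maximum $i$, use the nodes $t_j=j$ for $j<i$, $t_i=i-\tfrac12$, and $t_j=j-1$ for $j>i$. Since $e$ indexes a face, some polynomial $p$ of degree at most $q$ vanishes at $t_j$ for $j\in e$ and is positive at the other nodes. Let $u$ be the coefficient vector of $p(t)/(t-t_i)$. It satisfies the last two conditions of (6). If $i<r$, then $a_i^\top u=2p(t_{i+1})>0$. If $i=r$, then $a_r^\top u=-\sum_{j<r}\gamma_ja_j^\top u>0$. Rescaling $u$ gives (6).

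In both cases, choose $a_{r+1}$ outside every hyperplane spanned by $q-1$ of the other vectors. Add to $u_e$ a small generic vector orthogonal to all $a_j$, $j\in e$. This preserves (6) and makes $a_l^\top u_e\neq0$ for $l>i$. Finally, apply an invertible linear map to the $a_j$, and its inverse transpose to the $u_e$, to put $a_{r+1}$ in the required position. ∎

**Lemma B.2.** *There are bounds $b_j$ and a distribution as in Theorem 2.3(2) with the following property. For each $e\in\mathcal E$, some combination $\theta_e$ of the $a_j$, $j\in e$, with positive coefficients has $M(\theta_e)\in P$ with active set exactly $e$.*

*Proof.* Let $W$ have first coordinate $1$ and independent standard normal remaining coordinates. Put $R(\theta)=\mathbb E\{W\operatorname{sgn}(W^\top\theta)\}$ and $\mathcal E_i=\{e\in\mathcal E:\max e\le i\}$.

At stage $i=1,\dots,r$ we choose $b_i$, and vectors $\theta_e,g_e$ for the sets with $\max e=i$. We call these sets *new*, and those in $\mathcal E_{i-1}$ *old*. We maintain two conditions for all $e,f\in\mathcal E_i$.

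(a) $\theta_e^\top g_f\ne0$, and $a_l^\top g_f\ne0$ for $\max f<l\le r+1$.

(b) The point
$$p_e=R(\theta_e)+\sum_{f\in\mathcal E_i}g_f\,\mathbb I(\theta_e^\top g_f>0)$$
has $a_j^\top p_e=b_j$ for $j\in e$, and $a_j^\top p_e<b_j$ for all other $j\le i$.

*Choice of $\theta_e$.* For new $e$, put $\theta_e=\eta a_i+\sum_{j\in e\setminus\{i\}}a_j$ with $\eta>0$. Let $f$ be new and $e\in\mathcal E_i\setminus\{f\}$. The two sets have equal size and $i\in f$, so $e\setminus f$ contains an index below $i$. Hence (6) gives, for small $\eta$,
$$\theta_e^\top u_f<0,\qquad \theta_f^\top u_f=\eta>0. \tag{7}$$
For new $e$ and old $f$, condition (a) shows that $\theta_e^\top g_f$ is a nonconstant affine function of $\eta$. Fix a small $\eta$ at which none of these functions vanishes.

*Choice of $g_e$ and $b_i$.* For new $e$, let
$$o_e=R(\theta_e)+\sum_{f\text{ old}}g_f\,\mathbb I(\theta_e^\top g_f>0).$$
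By independence, there is $w_e$ with $a_j^\top(o_e+w_e)=b_j$ for $j\in e\setminus\{i\}$, and $a_i^\top(o_e+w_e)=0$. Set
$$g_e=w_e+b_iu_e ,$$
and take $b_i$ large.

For new $f$, the signs of $\theta_e^\top g_f$ are then those in (7), and (a) holds. Consequently every old $p_e$ is unchanged, and every new one equals $o_e+w_e+b_iu_e$. The new points satisfy (b) by (6). The old points satisfy the new constraint strictly. This completes the induction.

*The population.* By (a), each $g_f$ has a nonzero first coordinate. Write $g_f=\pm2\omega_fx_f$, where $\omega_f>0$ and $x_f$ has first coordinate $1$. With $\bar g=\frac12\sum_fg_f$,
$$p_e=\bar g+R(\theta_e)+\sum_f\omega_fx_f\operatorname{sgn}(\theta_e^\top x_f).$$
For each $f$, take a smooth compactly supported density on the hyperplane $\{x_1=1\}$ with mean $x_f$. Make its support so small that every $\theta_e^\top x$ has constant sign on it.

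Let $X$ follow the mixture of the law of $W$ and these densities, with weights $1/\Omega$ and $\omega_f/\Omega$, where $\Omega=1+\sum_f\omega_f$. This distribution has the required form, and $M(\theta_e)=(p_e-\bar g)/\Omega$. Replacing $b_j$ by $(b_j-a_j^\top\bar g)/\Omega$ proves the lemma. ∎

*Proof of Theorem 2.3(2).* Normalize the $\theta_e$, and let $z_e=M(\theta_e)$. Choose $\beta_1$ outside all the hyperplanes $\operatorname{span}\{a_j:j\in e\}$. Let $v_e$ be orthogonal to the $a_j$, $j\in e$, with $\beta_1^\top v_e=1$. Since $\theta_e^\top v_e=0$, the line $z_e+\mathbb Rv_e$ meets $Z$ only at $z_e$.

Replace $b$ by $(1-\varepsilon)b$, for small $\varepsilon>0$. The point $(1-\varepsilon)z_e$ is interior to $Z$. So the line through it in direction $v_e$ meets $\partial Z$ at two points $z_e^-$ and $z_e^+$, labeled so that $\beta_1^\top z_e^-<\beta_1^\top z_e^+$. By compactness, both tend to $z_e$ as $\varepsilon\to0$. For small $\varepsilon$, both are therefore feasible with active set exactly $e$.

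Write
$$M^{-1}(z_e^-)=\theta_e^-=\sum_{j\in e}\omega_ja_j-\tau\beta_1 .$$
Since $\theta_e^-\to\theta_e$, all $\omega_j$ are positive for small $\varepsilon$. Since $(\theta_e^-)^\top(z_e^+-z_e^-)<0$, also $\tau>0$. By Lemma A.3, $\theta_e^-$ is a local solution. It is not global, because $M^{-1}(z_e^+)$ is feasible and better.

These $N(q,r)$ solutions have distinct active sets. Part 1 shows that there are no others that fail to be global. ∎

### B.3 Normal covariates

For $X\sim N(0,I_{2s})$, the set $Z$ is a ball and $M(\theta)=\sqrt{2/\pi}\,\theta$ on the unit sphere. Let $P$ be the product of $s$ congruent regular $\ell$-gons centered at the origin. It has $s\ell$ facets and $s\ell^s$ edges.

The edge midpoints all have the same norm, and each is a positive combination of its $q-1$ independent active normals. Scale $P$ so that these midpoints lie on $\partial Z$. The property in Lemma B.2 then holds for the edges of $P$, and the preceding proof gives $s\ell^s$ local solutions that are not global.

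## C Proof of Theorem 2.4

*Uniform convergence.* Put $d_{\theta,0}=\pi_\theta$ and $H=\{(\theta,h):\|\theta\|^2+h^2=1,\ h\ge0\}$. By B1, $Xd_{\theta,h}(X)$ is almost surely continuous at each fixed point of the compact set $H$. It is dominated by $\|X\|$. Under these conditions, the uniform law of large numbers [15, Lemma 2.4] states that its expectation is continuous on $H$ and its sample mean converges uniformly in probability. Since $d_{\theta,h}$ is unchanged by positive scaling of $(\theta,h)$,
$$\sup_{\theta,\ h>0}|\widehat V_j(d_{\theta,h})-V_j(d_{\theta,h})|=o_p(1). \tag{8}$$
Hence, when $h\to0$, $\widehat V_j(\theta)$ converges in probability to $V_j(\theta)$, uniformly on compact sets that exclude $0$.

*Strictly feasible points.* By Theorem 2.1, $\theta^\circ$ and the active $\beta_j$ form a basis. Choose $v_\pm$ with $\theta^{\circ\top}v_\pm=\pm1$ and $\beta_j^\top v_\pm=-1$ for active $j$. For small $s>0$, the segment between the points $M(\theta^\circ)+sv_\pm$ satisfies all bounds strictly, and it crosses $\partial Z$ by Lemma A.1. So $\theta^\circ$ is a limit of strictly feasible unit vectors.

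*Localization.* The rest is the classical barrier argument [7]. Let
$$D=\{\theta:\ |\,\|\theta\|-1|\le\delta,\ \ \|\theta/\|\theta\|-\theta^\circ\|\le\delta\}.$$
Choose $\delta<\min(1,\rho)/2$ so that $\theta^\circ$ is the unique best feasible unit vector in $D$. Let $L$ be the part of $\partial D$ where the second inequality is tight.

By compactness, there is $\gamma>0$ such that $V_1(\theta)\le V_1(\theta^\circ)-5\gamma$ whenever $\theta\in L$ and $V_j(\theta)\le\nu_j+\gamma$ for all $j\ge2$. Choose a unit vector $\theta'\in\operatorname{int}D$ and $\kappa\in(0,\gamma]$ with
$$V_1(\theta')\ge V_1(\theta^\circ)-\gamma,\qquad V_j(\theta')\le\nu_j-2\kappa\quad(j\ge2).$$

With probability tending to one, $\sup_D|\widehat V_j-V_j|\le\kappa$ for all $j$. On this event, for a constant $C$ that does not depend on $n$ or $\mu$,
$$\widehat\phi_\mu(\theta')\le-V_1(\theta^\circ)+2\gamma+C\mu,\qquad \inf_L\widehat\phi_\mu\ge-V_1(\theta^\circ)+4\gamma-C\mu .$$
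On the rest of $\partial D$, we have $\widehat\phi_\mu\ge\delta^2/(2\mu)-C(1+\mu)$. For all $\mu$ below some fixed $\mu_0$, the lower semicontinuous function $\widehat\phi_\mu$ therefore attains its minimum over $D$ in the interior. That point is within $2\delta<\rho$ of $\theta^\circ$. ∎

## D Proof of Theorem 2.5

*Part 1.* Define $\chi$ on $[-1,1]$ by $\chi(2K(t)-1)=-2k(t)$ and $\chi(\pm1)=0$. Then $\chi'(2K(t)-1)=t$. So $\chi$ is continuous and strictly convex, with infinite slopes at the endpoints. Put
$$F(z)=-\widehat m_1-\widehat\beta_1^\top z-\mu\sum_{j\ge2}\ln(\nu_j-\widehat m_j-\widehat\beta_j^\top z).$$
For $y\in[-1,1]^n$, let $z(y)=n^{-1}\sum_iX_iy_i$ and
$$G(y)=F(z(y))+\frac\mu n\sum_i\chi(y_i).$$
With $y_i(u)=2K(X_i^\top u)-1$, we have $\widetilde\phi_\mu(hu)=G(y(u))$.

The function $G$ is lower semicontinuous, strictly convex on its domain, and finite somewhere. It therefore has a unique minimizer $\widetilde y$. Since $F$ is smooth near $z(\widetilde y)$, the infinite slopes of $\chi$ force $\widetilde y\in(-1,1)^n$. The first-order condition is
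$$X_i^\top\nabla F(z(\widetilde y))+\mu\chi'(\widetilde y_i)=0,\qquad i=1,\dots,n. \tag{9}$$
Thus $\widetilde y=y(\widetilde u)$ with $\widetilde u=-\nabla F(z(\widetilde y))/\mu$. It follows that $\widetilde\theta=h\widetilde u$ minimizes $\widetilde\phi_\mu$ globally.

The gradient of $G(y(u))$ with respect to $u$ is
$$\Big\{\frac2n\sum_ik(X_i^\top u)X_iX_i^\top\Big\}\big\{\nabla F(z(y(u)))+\mu u\big\}.$$
The matrix is positive definite, so the second factor vanishes at any stationary point. Then $y(u)$ satisfies (9), and convexity gives $y(u)=\widetilde y$. Since the $X_i$ span $\mathbb R^q$, we get $u=\widetilde u$.

Put $\lambda_j=\mu/\{\nu_j-\widehat V_j(\widetilde\theta)\}$ and $t_i=X_i^\top\widetilde u$. Stationarity reads $\widehat\beta_1=\sum_{j\ge2}\lambda_j\widehat\beta_j+\mu\widetilde u$. For a regime $d$ satisfying the estimated bounds,
$$\begin{aligned}\widehat V_1(d)-\widehat V_1(\widetilde\theta)&=\sum_{j\ge2}\lambda_j\{\widehat V_j(d)-\widehat V_j(\widetilde\theta)\}+\frac\mu n\sum_it_i\{d(X_i)-\widetilde y_i\}\\&\le(J-1)\mu+\frac\mu n\sum_i2|t_i|K(-|t_i|)\ \le\ J\mu .\end{aligned}$$
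The last step uses $|t|K(-|t|)\le k(t)<1/2$.

*Part 2.* Let $d^*$ be optimal, let $d_0$ be strictly feasible, and put $d_\varepsilon=(1-\varepsilon)d^*+\varepsilon d_0$ for $0<\varepsilon<1$. By the law of large numbers, $d_\varepsilon$ satisfies the estimated bounds strictly with probability tending to one. By B1, the $X_i$ span $\mathbb R^q$ almost surely once $n\ge q$. Part 1 and (8) give
$$V_1(\widetilde d)\ge V_1(d_\varepsilon)-o_p(1),\qquad V_j(\widetilde d)\le\nu_j+o_p(1).$$
Letting $\varepsilon\to0$ proves the first assertion.

For the second, consider the continuous function on $H$
$$\Delta(\theta,h)=\max\Big[V^*-V_1(d_{\theta,h}),\ \max_{j\ge2}\{V_j(d_{\theta,h})-\nu_j\}\Big].$$
Every point of $H$ other than $(\theta^*,0)$ gives a regime different from $\pi_{\theta^*}$. This follows from B2 when $h=0$, and from $|d_{\theta,h}|<1$ when $h>0$. By uniqueness of the optimum, $\Delta>0$ at all these points.

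At the normalization of $(\widetilde\theta,h)$, we have shown that $\Delta\le o_p(1)$. Since $H$ is compact, this normalization converges in probability to $(\theta^*,0)$. Hence $\widetilde\theta/\|\widetilde\theta\|\xrightarrow{p}\theta^*$. ∎
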